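\documentclass[]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\Md}{M_{\mathrm{det}}}
\newcommand{\Ms}{M_{\mathrm{sto}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{\itshape Quantum Gate Generation by $T$-Sampling Stabilization:\\ Admissible Amplitudes and the Number of Harmonics}
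\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns controllable driftless quantum systems on $\mathrm U(n)$, $n\ge2$, with $m$ inputs. Silveira, Pereira da Silva and Rouchon generate a gate $X_{goal}$ from $X_0$ by tracking a periodic trajectory driven by $M$ sine harmonics. When $-1$ is not an eigenvalue of $X_0X_{goal}^\dag$, they prove exponential convergence of the samples $X(jT)$ for an unspecified large $M$ and almost all amplitudes. Here the amplitudes that work for all such pairs are characterized by a linear-algebraic condition, and all other amplitudes are shown to fail for almost every goal. In particular, the reference controls $a_k\sin(2\pi kt/T)$, $a_k\ne0$, work for every controllable system. It is then proved that $M=\min(m,n-1)$ harmonics suffice for almost all amplitudes, except for one explicit family on $\mathrm U(4)$ that needs exactly four. This bound is attained for all $m,n\ge2$. When the amplitudes are redrawn at random in each period, $\lfloor\log_2(n^2-1)\rfloor$ harmonics suffice for almost sure exponential convergence. For $n$ a power of two, this is within $2$ of the worst-case optimum. Randomization therefore reduces the worst-case number of harmonics exponentially.
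\end{abstract}

\section{Introduction}

The propagator of a driftless quantum system with $n\ge2$ levels and real inputs $u_1,\dots,u_m$ obeys
\begin{equation}\label{sys}
\dot X(t)=\sum_{k=1}^m u_k(t)S_kX(t),\qquad X(0)=X_0\in\mathrm U(n),
\end{equation}
where the $S_k$ belong to the Lie algebra $\fu(n)$ of skew-Hermitian matrices. The system is assumed throughout to be controllable, which means that the $S_k$ generate $\fu(n)$ \cite{JS}. Silveira, Pereira da Silva and Rouchon \cite{SPR14} posed gate generation in the following form.

\begin{definition}
Let $T>0$ and $X_{goal}\in\mathrm U(n)$. A feedback $u(X,t)$ achieves \emph{$T$-sampling stabilization} from $X_0$ if the closed-loop solution satisfies $X(jT)\to X_{goal}$ as the integer $j$ tends to infinity.
\end{definition}

Their solution combines Coron's Return Method \cite{Cor92,Cor94} with a damping feedback of Jurdjevic--Quinn type \cite{JQ}. Each reference control is a combination of $\sin(2\pi\ell t/T)$, $\ell=1,\dots,M$, and the amplitudes form an $m\times M$ matrix $\ba$. Their main theorem gives exponential convergence for $M$ large enough and almost every $\ba$, provided that $-1$ is not an eigenvalue of $X_0X_{goal}^\dag$. They also treat a stochastic law, in which $\ba$ is redrawn in each period.

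The value of $M$ in \cite{SPR14} depends on a control supplied by an existence theorem, and is not estimated. That work builds on \cite{SPR09}, and on \cite{SPR12}, where reference controls are constructed under an additional controllability hypothesis. The method was later extended to systems with drift \cite{SPR16} and to iterative algorithms \cite{PSR21,PR24}. The convergence result behind those algorithms still asks for sufficiently many harmonics with random coefficients; see \cite[Section 4.4]{PR24}.

This paper keeps the control laws of \cite{SPR14}, and their eigenvalue condition, and strengthens the main theorem in three ways.
\begin{enumerate}
\item A matrix $\ba$ gives convergence for all allowed goals if and only if no proper subspace of $\fu(n)$ contains the $S_k$ and is stable under brackets with the matrices $\sum_k a_{k,\ell}S_k$. Otherwise convergence fails for almost every goal. One explicit reference control thus works for all controllable systems with $m$ inputs.
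\item For almost all fixed amplitudes, $\min(m,n-1)$ harmonics suffice, and some systems need that many. The only exception is a family on $\mathrm U(4)$ built from the five Dirac matrices, which needs four.
\item For the stochastic law, $\lfloor\log_2(n^2-1)\rfloor$ harmonics suffice. On $N\ge3$ qubits the worst case lies between $2N-3$ and $2N-1$, against exactly $2^N-1$ for the deterministic law.
\end{enumerate}

The first result rests on an exact description of the singular polynomial controls of \eqref{sys}. For general analytic systems with the strong accessibility property, Sontag \cite{Son} showed that generic smooth controls are nonsingular. Explicit oscillating controls are usually obtained by imposing non-resonance conditions on the frequencies \cite{CJL,Zuy}. Neither device is needed here, because the group is compact. In Carnot groups, by contrast, the trajectories of any polynomial differential equation lift to singular curves in a suitable group \cite{Hak}. A related result is the realization of connected semisimple groups as differential Galois groups of systems $X'=(A+sB)X$, for specially chosen $A$ and $B$ \cite{MS}.

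The second result requires counting how many linear combinations of given generators are needed. For subsets of a generating set of the full matrix algebra, the sharp number is $2n-1$; see Blumenthal and First \cite{BF}, who correct a result of Laffey. One step of the proof uses the cohomological rigidity of subalgebras, an idea found in Richardson \cite{Ric}. The third result comes from a lower bound on the ranks that Nisan \cite{Nis} attached to a noncommutative polynomial. Lower bounds for polynomials vanishing on low-rank matrices, in other models of computation, are given in \cite{FSTW,AF}. Degeneration to a highly symmetric polynomial, used here too, is a familiar technique in that field.

Section~\ref{main} recalls the control laws, works out an example, and states the results in Section~\ref{results}. The deterministic and stochastic results are proved in Sections~\ref{pdet} and~\ref{psto}, and the exponential estimate in Section~\ref{pexp}. Section~\ref{concl} contains concluding remarks. The longer auxiliary proofs are in the appendices.

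\section{$T$-Sampling Stabilization with Few Harmonics}\label{main}

The imaginary unit is $\iota$, the Frobenius norm is $\|\cdot\|$, and $\ad A=[A,\cdot\,]$. The real space $\fu(n)$ carries the inner product $\langle A,B\rangle=-\Tr(AB)$, for which each $\ad A$ is skew-symmetric. Put
\[
\cS=\spn_\RR\{S_1,\dots,S_m\}.
\]
The $S_k$ need not be linearly independent. Let $\cS_0\subset\su(n)$ be the space of traceless parts of elements of $\cS$. By controllability, $\cS_0$ generates $\su(n)$, so $\dim\cS\ge\dim\cS_0\ge2$. Also, $\cS$ contains a matrix of nonzero trace. The period $T>0$ and the gains $f_1,\dots,f_m>0$ are arbitrary, and $\omega=2\pi/T$.

\subsection{Deterministic Control Laws}

For $M\ge1$ and $\ba=(a_{k,\ell})\in\RR^{m\times M}$, set
\begin{equation}\label{ref}
\overline u_k(t)=\sum_{\ell=1}^M a_{k,\ell}\sin(\ell\omega t),\qquad A_\ell=\sum_{k=1}^m a_{k,\ell}S_k .
\end{equation}
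Let $U_\ba(t)$ solve \eqref{sys} with $u=\overline u$ and $U_\ba(0)=I$. Put $s(t)=(1-\cos\omega t)/\omega$. By the Chebyshev identities, $\sin(\ell\omega t)=\dot s(t)\,p_\ell(s(t))$ for a real polynomial $p_\ell$ of degree exactly $\ell-1$. Hence
\begin{equation}\label{cheb}
U_\ba(t)=\widehat U(s(t)),\qquad \frac{d\widehat U}{ds}=\Big(\sum_{\ell=1}^M p_\ell(s)A_\ell\Big)\widehat U,\qquad \widehat U(0)=I .
\end{equation}
In particular $U_\ba$ is $T$-periodic.

On $\cW=\{Y\in\mathrm U(n):\det(Y+I)\ne0\}$ define
\[
\cV(Y)=-\Tr\big((Y-I)^2(Y+I)^{-2}\big),\qquad Z(Y)=Y(Y-I)(Y+I)^{-3}.
\]
If $Y$ has eigenvalues $e^{\iota\theta_i}$ and $\tau_i=\tan(\theta_i/2)$, then $\cV(Y)=\sum_i\tau_i^2$, and $Z(Y)\in\fu(n)$ has eigenvalues $\iota\tau_i(1+\tau_i^2)/4$. Thus the sets $K_c=\{Y\in\cW:\cV(Y)\le c\}$ are compact, and
\begin{equation}\label{ineq}
\|Y-I\|^2\le4\cV(Y),\qquad \cV(Y)\le16\|Z(Y)\|^2 .
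\end{equation}
The differential of $Z$ at $I$ is multiplication by $1/8$, so $Z$ is a chart of $\mathrm U(n)$ near $I$.

Let $Y=U_\ba^\dag XX_{goal}^\dag$ and $S_k^\ba(t)=U_\ba(t)^\dag S_kU_\ba(t)$. The deterministic law is
\begin{equation}\label{law}
u_k=\overline u_k(t)+\widetilde u_k,\qquad \widetilde u_k=-f_k\langle Z(Y),S_k^\ba(t)\rangle .
\end{equation}
This is the law of \cite{SPR14}, whose tracking error is $X_{goal}^\dag YX_{goal}$. Along $\dot Y=\Omega Y$ with $\Omega\in\fu(n)$ one has $\dot\cV=4\langle Z(Y),\Omega\rangle$. In closed loop, therefore,
\begin{equation}\label{closed}
\dot Y=\sum_k\widetilde u_kS_k^\ba(t)Y,\qquad \dot\cV=-4\sum_k\widetilde u_k^2/f_k .
\end{equation}
Each $K_c$ is positively invariant, so the solution exists for all $t\ge0$ whenever $Y(0)=X_0X_{goal}^\dag\in\cW$. At the sampling times, $Y(jT)=X(jT)X_{goal}^\dag$.

\begin{definition}
The matrix $\ba$ is \emph{admissible} if \eqref{law} achieves $T$-sampling stabilization whenever $X_0X_{goal}^\dag\in\cW$. The space $\cN_\ba$ is the smallest subspace of $\fu(n)$ that contains $\cS$ and is invariant under $\ad A_1,\dots,\ad A_M$.
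\end{definition}

Explicitly,
\begin{equation}\label{N}
\cN_\ba=\spn\{\ad A_{\ell_1}\cdots\ad A_{\ell_p}\,S_k:\ p\ge0,\ 1\le\ell_i\le M,\ 1\le k\le m\}.
\end{equation}
Let $\Md$ be the least $M\ge1$ such that $\cN_\ba=\fu(n)$ for some $\ba\in\RR^{m\times M}$. It depends only on $\cS$. Taking for $\ba$ the identity matrix gives $\Md\le m$.

\subsection{Stochastic Control Laws}

Fix $a_{max}>0$, and let $\ba_0,\ba_1,\dots$ be independent and uniformly distributed on $[-a_{max}/2,a_{max}/2]^{m\times M}$. The stochastic law of \cite{SPR14} applies \eqref{law} with $\ba=\ba_j$ on $[jT,(j+1)T)$. Since $U_\ba(jT)=I$ for all $\ba$, the error $Y$ is continuous, and the sets $K_c$ remain positively invariant.

Let $\Ms$ be the least $M\ge1$ such that
\begin{equation}\label{sum}
\sum_{\ba\in\RR^{m\times M}}\cN_\ba=\fu(n).
\end{equation}
Clearly $\Ms\le\Md$. Adding a zero column to $\ba$ does not change $\cN_\ba$, so the conditions defining $\Md$ and $\Ms$ persist for larger $M$.

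\subsection{Application to a Two-Qubit System}

The C--NOT gate is generated in \cite{SPR14}, using $M=4$, for the system $S_k=-\iota H_k$ with
\begin{gather*}
H_1=\sigma_x\otimes I,\quad H_2=I\otimes\sigma_x,\quad H_3=\sigma_y\otimes I,\quad H_4=I\otimes\sigma_y,\\
H_5=\sigma_x\otimes\sigma_x+\sigma_y\otimes\sigma_y+\sigma_z\otimes\sigma_z,\qquad H_6=I .
\end{gather*}
For this system $\Md=1$. By Theorem~\ref{tdet} below, a single harmonic then suffices for almost all amplitudes.

To check this, take $A_1=-\iota H$, where $H$ has eigenvectors $\phi_1,\dots,\phi_4$ and six distinct positive spectral gaps. The spectral decomposition of $\ad A_1$ shows that $\cN_\ba=\fu(4)$ if, in this basis, the diagonals of the $H_k$ span $\RR^4$ and each off-diagonal entry is nonzero for some $H_k$.

Let $H=4H_1+\frac52H_2+H_5+\varepsilon H_3$, and choose unit vectors with $\sigma_x|\pm\rangle=\pm|\pm\rangle$ and $\sigma_y|\pm\rangle=|\mp\rangle$. At $\varepsilon=0$ the eigenvectors are
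\[
|{++}\rangle,\qquad|{--}\rangle,\qquad\tfrac1{\sqrt5}\big(2|{+-}\rangle+|{-+}\rangle\big),\qquad\tfrac1{\sqrt5}\big(|{+-}\rangle-2|{-+}\rangle\big).
\]
The eigenvalues are $\frac{15}2,-\frac{11}2,\frac32,-\frac72$, with gaps $2,5,6,7,11,13$. The matrices $H_6$, $H_1+H_2$, $H_1-H_2$ and $H_5$ have the independent diagonals
\[
(1,1,1,1),\quad(2,-2,0,0),\quad(0,0,\tfrac65,-\tfrac65),\quad(1,1,\tfrac35,-\tfrac{13}5).
\]
The matrix $H_1$ couples $\phi_3$ to $\phi_4$, and $H_3$ couples each of $\phi_1,\phi_2$ to each of $\phi_3,\phi_4$. The entry $\phi_1^\dag H_3\phi_2$ vanishes at $\varepsilon=0$, but first-order perturbation theory gives it the derivative $\frac2{66}+\frac2{14}\ne0$. All the conditions therefore hold for small $\varepsilon\ne0$.

\subsection{Main Results}\label{results}

\begin{theorem}[Deterministic Method]\label{tdet}
Let \eqref{sys} be controllable.
\begin{enumerate}
\item[(i)] A matrix $\ba$ is admissible if and only if $\cN_\ba=\fu(n)$.
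\item[(ii)] Suppose $\cN_\ba\ne\fu(n)$ and fix $X_0$. The goals with $X_0X_{goal}^\dag\in\cW$ for which \eqref{law} gives $X(jT)\to X_{goal}$ form a set of Haar measure zero.
\item[(iii)] For $M<\Md$ no $\ba$ is admissible. For $M\ge\Md$ the non-admissible $\ba$ form a proper algebraic subset of $\RR^{m\times M}$, hence a closed set of measure zero.
\end{enumerate}
\end{theorem}

Call \eqref{sys} a \emph{Dirac system} if $n=4$ and $\cS_0=\spn\{\iota\gamma_1,\dots,\iota\gamma_5\}$, where the $\gamma_i$ are pairwise anticommuting Hermitian matrices with $\gamma_i^2=I$.

\begin{theorem}[Number of Harmonics]\label{tnum}
A controllable Dirac system has $\Md=4$. Every other controllable system satisfies
\[
\Md\le\min(m,n-1).
\]
For all $m,n\ge2$ there is a controllable system with $\Md=\min(m,n-1)$.
\end{theorem}

\begin{theorem}[Stochastic Method]\label{tsto}
Let \eqref{sys} be controllable.
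\begin{enumerate}
\item[(i)] If $M\ge\Ms$ and $X_0X_{goal}^\dag\in\cW$, the stochastic law gives $X(jT)\to X_{goal}$ almost surely. If $M<\Ms$, then arbitrarily close to any $X_0$ there are goals $X_{goal}\ne X_0$ such that $X(jT)=X_0$ for all $j$ and all draws.
\item[(ii)] One has $\Ms\le\lfloor\log_2(n^2-1)\rfloor$.
\item[(iii)] For $n=2^N$ with $N\ge2$, where this bound is $2N-1$, some controllable system has $\Ms\ge2N-3$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exponential Convergence]\label{texp}
Consider the deterministic law with $\cN_\ba=\fu(n)$, or the stochastic law with $M\ge\Ms$. For each $c>0$ there is $\rho\in(0,1)$, given by \eqref{rho} and depending on the system and the law, such that
\[
\EE\|X(jT)-X_{goal}\|^2\le4\rho^j\,\cV(X_0X_{goal}^\dag)\qquad\text{whenever }X_0X_{goal}^\dag\in K_c .
\]
The expectation is superfluous in the deterministic case. In the stochastic case, for each $\rho'\in(\rho,1)$, one also has $\|X(jT)-X_{goal}\|^2=o(\rho'^{\,j})$ almost surely.
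\end{theorem}

\begin{corollary}[A Universal Reference Control]
Let $a_1,\dots,a_m$ be nonzero real numbers and $\overline u_k(t)=a_k\sin(k\omega t)$. For every controllable system \eqref{sys}, every $T>0$ and all positive gains, the law \eqref{law} makes $X(jT)$ converge exponentially to $X_{goal}$ whenever $X_0X_{goal}^\dag\in\cW$.
\end{corollary}
\begin{proof}
Here $A_k=a_kS_k$, so \eqref{N} is the Lie algebra generated by the $S_k$. Apply Theorem~\ref{texp}.
\end{proof}

\begin{remark}
The condition $X_0X_{goal}^\dag\in\cW$ is removed in \cite{SPR14} either by changing the global phase of the goal or by passing through one intermediate goal. Both devices apply here with the same amplitudes and the same $M$, because $\cN_\ba$ does not depend on the goal.
\end{remark}

\subsection{Proof of the Main Deterministic Results}\label{pdet}

The first step identifies the directions swept out by $\cS$ along a polynomial control.

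\begin{proposition}\label{poly}
Let $A(s)=\sum_{i=0}^d s^iB_i$ with $B_i\in\fu(n)$, and let $\widehat U'=A(s)\widehat U$, $\widehat U(0)=I$. For every interval $J\subset\RR$ with nonempty interior, the space
\[
\mathcal R=\spn\{\widehat U(s)^\dag S_k\widehat U(s):\ s\in J,\ 1\le k\le m\}
\]
is the smallest subspace $\cN$ that contains $\cS$ and is invariant under all the $\ad B_i$.
\end{proposition}

\begin{proof}
Identify $\fu(n)$ with $\RR^{n^2}$ through an orthonormal basis. Let $O(s)$ be the orthogonal matrix of $P\mapsto\widehat U(s)P\widehat U(s)^\dag$. It solves the linear equation $O'=(\ad A(s))O$, whose coefficients are polynomial, so it extends to an entire function. Since $\ad A(s)$ preserves $\cN$, so do $O(s)$ and its inverse. Hence $\mathcal R\subset\cN$.

For the converse, define matrix polynomials by $C_k^0=S_k$ and $C_k^{j+1}=(C_k^j)'+[C_k^j,A]$. The $j$-th derivative of $O(s)^{-1}S_k$ is $O(s)^{-1}C_k^j(s)$. A linear form vanishes on this analytic curve over $J$ if and only if it annihilates all its derivatives at any one real point. Therefore
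\[
O(s)\mathcal R=\spn\{C_k^j(s):\ j\ge0,\ 1\le k\le m\}\qquad(s\in\RR).
\]
Taking $s=0$ gives $\cS\subset\mathcal R$.

Let $\Pi_0$ be the orthogonal projector onto $\mathcal R$. The function $\Pi(s)=O(s)\Pi_0O(s)^\top$ is entire, and for real $s$ it is the orthogonal projector onto $O(s)\mathcal R$. Choose a polynomial matrix $C(s)$ whose columns are among the $C_k^j(s)$ and form a basis of $\mathcal R$ at $s=0$. For real $s$ near $0$ these columns form a basis of $O(s)\mathcal R$, so
\[
\Pi(s)=C(s)\big(C(s)^\top C(s)\big)^{-1}C(s)^\top .
\]
An entire function that agrees with a rational function on an interval is a polynomial. The entries of $\Pi$ are thus polynomials. They are bounded on $\RR$, so they are constant. Then $0=\Pi'(s)=[\ad A(s),\Pi_0]$ for all $s$. It follows that each $\ad B_i$ preserves $\mathcal R$, and $\cN\subset\mathcal R$.
\end{proof}

The polynomials $p_\ell$ in \eqref{cheb} are linearly independent, so the coefficients of $\sum_\ell p_\ell(s)A_\ell$ have the same span as the $A_\ell$. Proposition~\ref{poly} with $J=[0,2/\omega]$ gives
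\begin{equation}\label{key}
\spn\{S_k^\ba(t):\ 0\le t\le T,\ 1\le k\le m\}=\cN_\ba .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{tdet}]
Sufficiency in (i) is contained in Theorem~\ref{texp}, which is derived from \eqref{key} in Section~\ref{pexp}. Statement (ii) is proved in Appendix~\ref{anull}, and it implies necessity in (i). By \eqref{N}, the condition $\cN_\ba\ne\fu(n)$ is the simultaneous vanishing of determinants that are polynomial in $\ba$. This proves (iii).
\end{proof}

The proof of Theorem~\ref{tnum} needs some terminology. The space $\cN_\ba$ depends on $\ba$ only through the traceless parts of the $A_\ell$, which can be arbitrary elements of $\cS_0$. A \emph{tuple} will mean a finite sequence in $\cS_0$. It is \emph{good} if the corresponding space $\cN_\ba$ is $\fu(n)$. Thus $\Md$ is the least length of a nonempty good tuple.

A \emph{block} of a tuple is a minimal nonzero subspace of $\CC^n$ invariant under all its members. Since these are skew-Hermitian, $\CC^n$ is an orthogonal sum of blocks. Blocks are compared as modules over the unital complex algebra generated by the tuple. The tuple is \emph{irreducible} if $\CC^n$ is a block. Note that $\cS_0$ itself acts irreducibly. The next four lemmas are proved in Appendix~\ref{atuples}.

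\begin{lemma}\label{lgood}
The Lie algebra $\fh$ generated by an irreducible tuple is semisimple. The tuple is good if $\fh=\su(n)$, if $n\ge3$ and $\fh$ is conjugate to $\so(n)$, or if $n=4$ and $\fh$ is conjugate to the compact symplectic algebra $\mathfrak{sp}(2)\cong\so(5)$.
\end{lemma}

\begin{lemma}\label{lone}
Every irreducible tuple can be extended by one element of $\cS_0$ to a tuple that generates $\su(n)$.
\end{lemma}

\begin{lemma}\label{lgrow}
Suppose that a $k$-tuple has no common eigenvector and has a block $F$ of dimension $c$.
\begin{enumerate}
\item[(a)] If some block is not isomorphic to $F$, adding one suitable element gives a block of dimension at least $c+2$.
\item[(b)] If all blocks are isomorphic to $F$ and $c<n$, adding at most two suitable elements gives a block of dimension at least $2c$.
\item[(c)] If $c\ge4$, the tuple extends to an irreducible $q$-tuple with $n\ge c+2(q-k)$.
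\end{enumerate}
\end{lemma}

Let $\nu\ge2$ be the least length of a tuple without a common eigenvector.

\begin{lemma}\label{lstar}
If $\nu\ge3$, every $\nu$-tuple without a common eigenvector has a block of dimension at least $\nu+1$. If moreover $n=\nu+1$, the Lie algebra that it generates is $\su(n)$ or is conjugate to $\so(n)$.
\end{lemma}

For a fixed unit vector $e_0$ and $x\in e_0^\perp$, write $R(x)=xe_0^\dag-e_0x^\dag$. These matrices generate $\su(n)$. If $\|x\|=1$, then $\exp(\pi R(x))$ is $-1$ on $\spn_\CC\{e_0,x\}$ and $+1$ on its orthogonal complement. For $D\in\fu(n)$,
\begin{equation}\label{DR}
De_0=\lambda e_0\quad\Longrightarrow\quad[D,R(x)]=R(Dx-\lambda x).
\end{equation}
The lower bounds use the following obstruction. If a nonzero $P\in\fu(n)$ is orthogonal to $\cS$ and commutes with every $A_\ell$, then $\cN_\ba\subset P^\perp\ne\fu(n)$.

\begin{proof}[Proof of Theorem~\ref{tnum}]
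The inequality $\Md\le m$ was noted above. Steps 1 to 4 compare $\Md$ with $n-1$, and Step 5 proves sharpness.

\emph{Step 1: $n=2$.} Let $0\ne B\in\cS_0$. The map $\ad B$ has kernel $\spn\{\iota I,B\}$ and acts irreducibly on the orthogonal plane. Since $[B,\cS]\ne0$, the space $\cN_\ba$ of the tuple $(B)$ contains that plane. So $(B)$ is good as soon as the forms $\langle\iota I,\cdot\rangle$ and $\langle B,\cdot\rangle$ are independent on $\cS$. The first is nonzero. The second ranges over a space of dimension $\dim\cS_0\ge2$. Hence $\Md=1$. From now on $n\ge3$.

\emph{Step 2: every element of $\cS_0$ has a scalar square.} By polarization, $\cS_0$ has a basis $\iota\gamma_1,\dots,\iota\gamma_d$, where the $\gamma_i$ are anticommuting Hermitian involutions. An irreducible representation of these Clifford relations has dimension $n=2^{\lfloor d/2\rfloor}$. The $\iota\gamma_i$ and the $\gamma_i\gamma_j$, $i<j$, span a Lie algebra, which must be $\su(n)$. Thus $4^{\lfloor d/2\rfloor}-1\le d(d+1)/2$. With $n\ge3$ this forces $d=5$ and $n=4$. The systems in this step are therefore exactly the Dirac systems, and the fifteen matrices above form an orthogonal basis of $\su(4)$.

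The tuple $(\iota\gamma_1,\dots,\iota\gamma_4)$ is irreducible and generates a conjugate of $\mathfrak{sp}(2)$. It is good by Lemma~\ref{lgood}. After an orthogonal change of the $\gamma_i$, any given triple lies in $\spn\{\iota\gamma_1,\iota\gamma_2,\iota\gamma_3\}$. The obstruction then applies with $P=\gamma_4\gamma_5$. Hence $\Md=4$.

In Steps 3 and 4 some element of $\cS_0$ has a non-scalar square. By Lemmas~\ref{lgood} and~\ref{lone}, an irreducible tuple of length $q\le n-2$ yields $\Md\le n-1$.

\emph{Step 3: $\nu\ge3$.} Take a $\nu$-tuple without a common eigenvector. Lemmas~\ref{lstar} and~\ref{lgrow}(c) extend it to an irreducible $q$-tuple with
\[
n\ge\nu+1+2(q-\nu)=q+1+(q-\nu).
\]
Either $q\le n-2$, or $q=\nu=n-1$. In the second case the tuple is good by Lemmas~\ref{lstar} and~\ref{lgood}.

\emph{Step 4: $\nu=2$.} The pairs without a common eigenvector form a nonempty open set, and the elements with a non-scalar square are dense in $\cS_0$. Choose such a pair $(B_1,B_2)$ with $B_1^2$ not scalar. Let $c\ge2$ be the largest dimension of its blocks. The pair extends to an irreducible $q$-tuple with $n\ge2q-2$, as follows.
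\begin{itemize}
\item If $c\ge4$, use Lemma~\ref{lgrow}(c).
\item If $c=3=n$, take $q=2$. If $c=3<n$, parts (a) and (b) give a triple with a block of dimension at least $5$, or at most four elements with a block of dimension at least $6$. Then use (c).
\item If $c=2$, the blocks are not all isomorphic. Otherwise $B_1$ would be a direct sum of copies of one traceless $2\times2$ matrix, and $B_1^2$ would be scalar. Part (a) gives a triple with a block of dimension at least $4$. Then use (c).
\end{itemize}
It follows that $q\le n-2$, unless $(n,q)$ is $(3,2)$ or $(4,3)$. For these two cases, recall the irreducible representations of semisimple Lie algebras in dimensions $3$ and $4$ \cite{FH}. Up to conjugacy, the tuple generates $\so(3)$ or $\su(3)$ if $n=3$. If $n=4$, it generates $\so(4)$, $\mathfrak{sp}(2)$, $\su(4)$, or the spin-$\frac32$ copy of $\su(2)$. Lemma~\ref{lgood} covers all of these except the last. In the last case two members of the triple already generate $\su(2)$, so there is an irreducible tuple of length $2=n-2$.

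\emph{Step 5: sharpness.} For $n=2$ any controllable system will do, for instance one with $\cS=\spn\{\iota(\sigma_x+I),\iota\sigma_y\}$. Let $n\ge3$ and $r=\min(m,n-1)\ge2$. In an orthonormal basis $e_0,\dots,e_{n-1}$, put
\[
y=e_1+\sum_{p=r+1}^{n-1}e_p,\qquad D=\iota\Big(-e_0e_0^\dag+\sum_{p=r+1}^{n-1}p\,e_pe_p^\dag\Big).
\]
Take $S_1=R(y)+D$, $S_k=R(e_k)$ for $2\le k\le r$, and $S_k=S_2$ for $k>r$.

Let $\mathfrak g$ be the Lie algebra generated by the $S_k$. Conjugation by $\exp(\pi S_2)$ preserves $\mathfrak g$ and sends $S_1$ to $-R(y)+D$. So $R(y)$ and $D$ lie in $\mathfrak g$. By \eqref{DR}, the real space $\{x\in e_0^\perp:R(x)\in\mathfrak g\}$ is invariant under $D+\iota I$. On the basis vectors occurring in $y$, this matrix has distinct eigenvalues in the upper half-plane. Real polynomials take arbitrary complex values at such points, so the space contains the complex span of those vectors. It also contains $\CC e_k$ for $2\le k\le r$. Thus $\mathfrak g\supset\su(n)$. Since $\Tr D\ne0$, the system is controllable.

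If $M<r$, write $A_\ell=\sum_{k\le r}b_{k,\ell}S_k$. Choose real $v_1,\dots,v_r$, not all zero, with $\sum_kb_{k,\ell}v_k=0$ for all $\ell$, and put $v=\sum_kv_ke_k$. Then $S_kv=-v_ke_0$ for $k\le r$, so $A_\ell v=0$ and $v^\dag S_kv=0$. The obstruction applies with $P=\iota vv^\dag$, and $\Md\ge r$. Finally, $\Md\le\dim\cS=r$.
\end{proof}

\subsection{Proof of the Main Stochastic Result}\label{psto}

Let $g$ be a $p$-linear form on a finite-dimensional real vector space. For $0\le i\le p$, let $r_i(g)$ be the rank of $g$ viewed as a bilinear form between the tensor product of the first $p-i$ arguments and that of the last $i$ arguments.

\begin{lemma}\label{lrank}
If $g\ne0$ vanishes whenever its arguments span a space of dimension at most $M$, then
\[
\sum_{i=0}^pr_i(g)\ge2^{M+1}.
\]
\end{lemma}

The proof is in Appendix~\ref{arank}. The determinant on $\RR^{M+1}$ gives equality.

\begin{proof}[Proof of Theorem~\ref{tsto}]
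(i) The first assertion is contained in Theorem~\ref{texp}. Suppose $M<\Ms$. Since $Z$ is a chart near $I$, there are $Y_0\ne I$ arbitrarily close to $I$ with $Z(Y_0)$ orthogonal to every $\cN_\ba$. By \eqref{key}, such a $Y_0$ is an equilibrium of \eqref{closed} for every $\ba$. Take $X_{goal}=Y_0^\dag X_0$.

(ii) Suppose that \eqref{sum} fails, and let $P\ne0$ be orthogonal to every $\cN_\ba$. Put $\mathcal G_0=\cS$ and $\mathcal G_{i+1}=\mathcal G_i+[\cS,\mathcal G_i]$. These spaces exhaust $\fu(n)$. Let $p$ be the least index such that $P$ is not orthogonal to $\mathcal G_p$. Then $p\ge1$, and for some $S\in\cS$ the form
\[
g(B_1,\dots,B_p)=\langle P,\ad B_1\cdots\ad B_p\,S\rangle,\qquad B_i\in\cS,
\]
is nonzero. If the $B_i$ lie in the span of $M$ elements of $\cS$, the iterated bracket lies in some $\cN_\ba$, and $g$ vanishes. So Lemma~\ref{lrank} applies.

For $1\le i\le p$, the last $i$ arguments enter $g$ only through $\ad B_{p-i+1}\cdots\ad B_p\,S\in\mathcal G_i$. The first $p-i$ operators map $\mathcal G_{i-1}$ into $\mathcal G_{p-1}\subset P^\perp$. Hence $r_i(g)\le\dim\mathcal G_i-\dim\mathcal G_{i-1}$. As $r_0(g)=1$,
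\[
2^{M+1}\le1+n^2-\dim\cS\le n^2-1 .
\]
This is false for $M=\lfloor\log_2(n^2-1)\rfloor$.

(iii) Let $d=2N-2$, and let $\gamma_1,\dots,\gamma_d$ be anticommuting Hermitian involutions on $\CC^{n/2}$. Their ordered products $\gamma_J$, $J\subset\{1,\dots,d\}$, form a basis of the complex matrices of size $n/2$. On $\CC^{n/2}\otimes\CC^2$ take
\[
\cS=\spn\{\iota\gamma_j\otimes\mathrm{diag}(1,0):1\le j\le d\}+I\otimes\fu(2).
\]
The complex Lie algebra $\mathfrak g$ generated by $\cS$ contains $I\otimes\CC^{2\times2}$. It therefore contains $\gamma_j\otimes\mathfrak{sl}_2$, and then $\gamma_j\otimes I$. For $j\notin J$ and $x,y\in\mathfrak{sl}_2$,
\begin{align*}
[\gamma_j\otimes I,\gamma_J\otimes y]&=2\gamma_j\gamma_J\otimes y&&\text{if $|J|$ is odd},\\
[\gamma_j\otimes x,\gamma_J\otimes y]&=\gamma_j\gamma_J\otimes[x,y]&&\text{if $|J|$ is even}.
\end{align*}
By induction $\gamma_J\otimes\mathfrak{sl}_2\subset\mathfrak g$ for all $J$. The brackets $[\gamma_J\otimes\sigma_z,\gamma_{J'}\otimes\sigma_z]$ span $\mathfrak{sl}_{n/2}\otimes I$. So $\mathfrak g=\CC^{n\times n}$, and the system is controllable.

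Fix $\ba$ and $k$. The matrices $A_1,\dots,A_M,S_k$ lie in $\mathcal C\otimes\CC^{2\times2}$, where $\mathcal C$ is the unital algebra generated by $M+1$ real linear combinations of the $\gamma_j$. By the Clifford relations, $\mathcal C\subset\spn_\CC\{\gamma_J:|J|\le M+1\}$. In view of \eqref{N}, every $\cN_\ba$ lies in $\sum_{|J|\le M+1}\gamma_J\otimes\CC^{2\times2}$. Condition \eqref{sum} thus forces $M+1\ge d$, that is, $M\ge2N-3$.
\end{proof}

\subsection{Proof of the Exponential Convergence Result}\label{pexp}

\begin{proof}[Proof of Theorem~\ref{texp}]
Both laws are treated together, a fixed $\ba$ being regarded as a constant random variable. For $P\in\fu(n)$ let
\[
G_\ba(P)=\int_0^T\sum_kf_k\langle P,S_k^\ba(t)\rangle^2\,dt,\qquad \kappa=\min_{\|P\|=1}\EE\,G_\ba(P).
\]
By \eqref{key}, $G_\ba(P)=0$ exactly when $P\perp\cN_\ba$. So $\kappa>0$ in the deterministic case. In the stochastic case, $\EE\,G_\ba(P)=0$ implies by continuity that $P\perp\cN_\ba$ for every $\ba$ in the cube. This extends to all $\ba$, since $\cN_{\lambda\ba}=\cN_\ba$ for $\lambda\ne0$. By \eqref{sum}, $P=0$. Again $\kappa>0$.

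Let $L\ge1$ be a Lipschitz constant of $Z$ on $K_c$, and set
\begin{equation}\label{rho}
\sigma=T\sum_kf_k\|S_k\|^2,\qquad\rho=1-\frac{\kappa}{4(1+L\sigma)^2}.
\end{equation}
As $\kappa\le\sigma$, one has $0<\rho<1$. Let $Y(0)\in K_c$ and $\Delta=\int_0^T\sum_k\widetilde u_k^2/f_k\,dt$. By \eqref{closed} and the Cauchy--Schwarz inequality, $\|Y(t)-Y(0)\|\le\sqrt{\sigma\Delta}$ on $[0,T]$. The triangle inequality in $L^2$ now gives
\[
\sqrt{G_\ba(Z(Y(0)))}\le\sqrt\Delta+\sqrt\sigma\max_{0\le t\le T}\|Z(Y(t))-Z(Y(0))\|\le(1+L\sigma)\sqrt\Delta .
\]
Since $\cV(Y(T))=\cV(Y(0))-4\Delta$, it follows from \eqref{ineq} that
\[
\EE\,\cV(Y(T))\le\cV(Y(0))-\frac{4\kappa\|Z(Y(0))\|^2}{(1+L\sigma)^2}\le\rho\,\cV(Y(0)).
\]
The set $K_c$ is positively invariant and $\ba_j$ is independent of $Y(jT)$. Hence $\EE\,\cV(Y(jT))\le\rho^j\cV(Y(0))$, and \eqref{ineq} gives the stated estimate. For $\rho'>\rho$, the series $\sum_j\cV(Y(jT))/\rho'^{\,j}$ has finite expectation, so its terms tend to zero almost surely.
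\end{proof}

\section{Concluding Remarks}\label{concl}

Convergence of the laws of \cite{SPR14} on $\cW$ is decided by the spaces $\cN_\ba$, which depend neither on $T$ nor on the gains. The left side of \eqref{key} remains inside $\cN_\ba$ if the sines in \eqref{ref} are replaced by any $M$ continuous waveforms. No other choice of $M$ waveforms can therefore sweep out more directions.

The advantage of the stochastic law was observed numerically in \cite{SPR14}. The results above prove one form of it. On $N\ge3$ qubits, take the system of Step 5 with $m=2^N-1$, and any $M$ with $2N-1\le M\le2^N-2$. Every fixed choice of amplitudes fails for almost every goal, while the stochastic law converges exponentially, almost surely, from every initial error in $\cW$.

Two questions remain open. The worst case of $\Ms$ is located only within $2$, and only when $n$ is a power of two. Also, the constant $\kappa$ has not been bounded from below, so the results do not say which $M$ gives the fastest convergence.

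\appendix

\section{Proof of Theorem~\ref{tdet}(ii)}\label{anull}

The period map $\Phi:\cW\to\cW$ of \eqref{closed} is a local diffeomorphism. Near $I$ use the chart $z=Z(Y)=(v,w)\in\cN_\ba\oplus\cN_\ba^\perp$. By \eqref{key}, each small $(0,w)$ is a fixed point. The linearization of \eqref{closed} at $z=0$ is
\[
\dot z=-\tfrac18\sum_kf_k\langle z,S_k^\ba(t)\rangle S_k^\ba(t).
\]
It fixes $\cN_\ba^\perp$ pointwise, preserves $\cN_\ba$, and does not increase $\|z\|$. If $\|z(T)\|=\|z(0)\|$, then $z$ is constant and orthogonal to all $S_k^\ba(t)$, so $z\in\cN_\ba^\perp$. Thus $D\Phi(0)=\Lambda\oplus\mathrm{id}$ with $\|\Lambda\|_{op}<1$.

Choose $\varepsilon>0$ with $\theta:=\|\Lambda\|_{op}+\varepsilon<1-\varepsilon$. Use the norm $\max(\|v\|,\|w\|)$, and take a ball about $0$ on which $\Phi-D\Phi(0)$ is $\varepsilon$-Lipschitz. Let $\Sigma$ be the Borel set of points whose forward orbit stays in this ball and tends to $0$. For such an orbit, comparison of $(v_j,w_j)$ with the fixed point $(0,w_j)$ gives
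\[
\|v_{j+1}\|\le\theta\|v_j\|,\qquad\|w_{j+1}-w_j\|\le\varepsilon\|v_j\| .
\]
Since $w_j\to0$, it follows that $w_j=O(\theta^j)$.

Suppose that two points of $\Sigma$ have the same $v$, and let $(\delta v_j,\delta w_j)$ be the difference of their orbits. If $\|\delta v_j\|\le\|\delta w_j\|$, as holds for $j=0$, then
\[
\|\delta v_{j+1}\|\le\theta\|\delta w_j\|\le(1-\varepsilon)\|\delta w_j\|\le\|\delta w_{j+1}\| .
\]
By induction $\|\delta w_j\|\ge(1-\varepsilon)^j\|\delta w_0\|$. As $\delta w_j=O(\theta^j)$, this forces $\delta w_0=0$.

So $\Sigma$ meets each translate of $\cN_\ba^\perp\ne\{0\}$ in at most one point, and has measure zero by Fubini's theorem. The initial errors with $Y(jT)\to I$ form the set $\bigcup_j\Phi^{-j}(\Sigma)$, which also has measure zero. Finally, the map $X_{goal}\mapsto X_0X_{goal}^\dag$ preserves Haar measure. \qed

\section{Proofs of Lemmas~\ref{lgood}--\ref{lstar}}\label{atuples}

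\begin{proof}[Proof of Lemma~\ref{lgood}]
A subalgebra of $\su(n)$ is the sum of its center and a semisimple algebra. By Schur's lemma, no nonzero element of $\su(n)$ commutes with $\fh$. So $\fh$ is semisimple. By \eqref{N}, $\cN_\ba\supset[\fh,\fh]=\fh$. Since $\cS$ contains a matrix of nonzero trace, it suffices to show that $\cN_\ba\supset\su(n)$. This settles the case $\fh=\su(n)$.

In the other two cases, the orthogonal complement $\fh^\perp$ in $\su(n)$ is an irreducible $\fh$-module. For $\so(n)$ it is $\iota$ times the real symmetric traceless matrices. For $\mathfrak{sp}(2)\cong\so(5)$ it is the standard module $\RR^5$. Some $S\in\cS$ has a nonzero component $S'$ in $\fh^\perp$, and some $B\in\fh$ has $[B,S']\ne0$. Now $[B,S]\in\cN_\ba$ and $[B,S-S']\in\fh$. Hence $\cN_\ba\cap\fh^\perp\ne0$, and irreducibility gives $\fh^\perp\subset\cN_\ba$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lone}]
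Let $(B_1,\dots,B_q)$ be irreducible. Choose $B\in\cS_0$ so that the Lie algebra $\fh$ generated by $B_1,\dots,B_q,B$ has maximal dimension. Fix $S\in\cS_0$, and let $\fh_\varepsilon$ be generated by $B_1,\dots,B_q,B+\varepsilon S$. Brackets that form a basis of $\fh$ remain independent for small $\varepsilon$, and by maximality they span $\fh_\varepsilon$. The orthogonal projector $\Pi_\varepsilon$ of $\su(n)$ onto $\fh_\varepsilon$ is therefore smooth near $\varepsilon=0$.

Let dots denote derivatives at $\varepsilon=0$. For any smooth curve $P_\varepsilon\in\fh_\varepsilon$, differentiating $P_\varepsilon=\Pi_\varepsilon P_\varepsilon$ gives
\[
(\mathrm{id}-\Pi_0)\dot P=\dot\Pi P_0=:\varphi(P_0).
\]
This defines a linear map $\varphi:\fh\to\fh^\perp$. Applying it to the bracket of two such curves gives $\varphi([P,Q])=[P,\varphi(Q)]-[Q,\varphi(P)]$.

Whitehead's first lemma states that every $1$-cocycle of a semisimple real Lie algebra with values in a finite-dimensional module is a coboundary. Hence $\varphi(P)=[P,W]$ for some $W\in\fh^\perp$. The constant curves $B_i$ give $[B_i,W]=0$, so $W=0$ by Schur's lemma. The curve $B+\varepsilon S$ then gives $(\mathrm{id}-\Pi_0)S=0$. Thus $\cS_0\subset\fh$, and $\fh=\su(n)$.
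\end{proof}

\begin{proof}[Proof of Lemma~\ref{lgrow}]
All blocks have dimension at least $2$, and this remains true when elements are added.

(a) Let $\widehat F\ne\CC^n$ be the sum of the blocks isomorphic to $F$. Add an element of $\cS_0$ that does not preserve $\widehat F$, and decompose $\CC^n$ into blocks of the enlarged tuple. One of these lies neither in $\widehat F$ nor in $\widehat F^\perp$, since otherwise $\widehat F$ would be invariant. As a module for the original tuple, it contains a copy of $F$ and a block not isomorphic to $F$. Its dimension is at least $c+2$.

(b) The unital algebra $\mathcal A$ generated by the tuple has dimension $c^2<n^2$. By Burnside's theorem, some element of $\cS_0$ lies outside $\mathcal A$. Add it. The dimensions of the new blocks are multiples of $c$. If one is at least $2c$, there is nothing more to do. Otherwise all equal $c$. The new blocks are then not all isomorphic, because the enlarged algebra has dimension greater than $c^2$. The argument of (a) now produces, with one more element, a block containing two of them.

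(c) As long as $4\le c<n$, either (a) or (b) applies. Each increases the dimension of the block by at least twice the number of added elements. Repeat until the block is $\CC^n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lstar}]
Let $B_1,\dots,B_\nu$ be the tuple and $\mathcal T$ its span. By minimality of $\nu$, the $B_i$ are independent, and any $\nu-1$ elements of $\mathcal T$ have a common eigenvector.

\emph{(i) A linear eigenvalue.} Fix a decomposition of $\CC^n$ into blocks. Choose a point of $\mathcal T$ at which the sum, over these blocks, of the numbers of distinct eigenvalues is maximal. On a small ball $\mathcal B$ about that point, the distinct eigenvalues of $C|_F$, for each block $F$ of the decomposition, are analytic functions $\lambda_{F,i}(C)\in\iota\RR$ that do not meet.

Any $C_1,\dots,C_{\nu-1}\in\mathcal B$ have a common eigenvector in one of these blocks $F$. Its eigenvalue is affine on the convex hull of the $C_h$, and by connectedness it agrees there with a single $\lambda_{F,i}$. Consider the analytic functions
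\[
d_{F,i}(C_1,\dots,C_{\nu-1})=\det\Big(\sum_h\big(C_h-\lambda_{F,i}(C_h)I\big)^2\Big|_F\Big).
\]
The summands are negative semidefinite, so $d_{F,i}$ vanishes exactly when the matrices $C_h-\lambda_{F,i}(C_h)I$ have a common null vector in $F$. The product of all the $d_{F,i}$ thus vanishes on $\mathcal B^{\nu-1}$, and one factor vanishes identically. Fix its block $F$ and its eigenvalue $\lambda$.

Since $\nu-1\ge2$, the function $\lambda$ is affine on every segment in $\mathcal B$. Also $\lambda(tC)=t\lambda(C)$ for $t$ near $1$. So $\lambda$ extends to a linear map $\mathcal T\to\iota\RR$. The chosen determinant is then a polynomial, and vanishes on all of $\mathcal T^{\nu-1}$. Write $\widetilde C=C-\lambda(C)I$. It has been shown that every hyperplane $\mathcal H\subset\mathcal T$ has a \emph{null vector}: a unit $v\in F$ with $\widetilde Cv=0$ for all $C\in\mathcal H$.

\emph{(ii) The size of $F$.} Let $v,v'$ be null vectors of distinct hyperplanes. These hyperplanes span $\mathcal T$ and the $\widetilde C$ are skew-Hermitian, so $v^\dag\widetilde Cv'=0$ for all $C\in\mathcal T$.

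Let $\mathcal H_i=\spn\{B_h:h\ne i\}$. Take hyperplanes different from $\mathcal H_i$ and tending to it, and let $v_i$ be a limit point of their null vectors. Then $v_i$ is a null vector of $\mathcal H_i$. The preceding identity gives, in the limit, $v_i^\dag\widetilde Cv_i=0$. Consequently
\[
v^\dag\widetilde Cv'=0\qquad\text{for all }C\in\mathcal T\text{ and }v,v'\in E:=\spn_\CC\{v_1,\dots,v_\nu\}.
\]
One has $\widetilde B_hv_i=0$ for $h\ne i$, while $\widetilde B_iv_i\ne0$ because there is no common eigenvector. So the $v_i$ are independent, and $\widetilde B_1v_1$ is a nonzero vector of $F$ orthogonal to $E$. Hence $\dim F\ge\nu+1$.

\emph{(iii) The case $n=\nu+1$.} Let $e_0$ be a unit vector orthogonal to $E$. Then $\widetilde B_i=R(x_i)+\iota b_ie_0e_0^\dag$ with $x_i\in E$ and $b_i\in\RR$. The $x_i$ form a complex basis of $E$, since a nonzero vector of $E$ orthogonal to them would be a common eigenvector. Let $E_\RR$ be their real span, and let $b$ be the real linear form on $E_\RR$ with $b(x_i)=b_i$. Let $\mathfrak k$ be the Lie algebra generated by the $\widetilde B_i$. The algebra generated by the $B_i$ consists of the traceless parts of $\mathfrak k$.

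Take a unit vector $x\in\ker b$ and $y\in E_\RR$ with $\mathrm{Re}\,x^\dag y=0$. Write $y=\iota\beta x+y'$, with $\beta\in\RR$ and $x^\dag y'=0$. Conjugating $R(y)+\iota b(y)e_0e_0^\dag\in\mathfrak k$ by $\exp(\pi R(x))$ shows that
\begin{equation}\label{split}
R(y')\in\mathfrak k,\qquad\beta R(\iota x)+\iota b(y)e_0e_0^\dag\in\mathfrak k .
\end{equation}

Suppose $(\beta,b(y))\ne(0,0)$ for some such $x$ and $y$. The second matrix in \eqref{split} and $R(x)$ are then noncommuting matrices supported on $\spn_\CC\{e_0,x\}$. So $\mathfrak k$ contains the copy of $\su(2)$ on this plane, including $R(\iota x)$ and $D=\iota(e_0e_0^\dag-xx^\dag)$. Keep $x$ fixed and let $y$ vary. The vectors $y'$ span $E\cap x^\perp$ over $\CC$, and $[D,R(y')]=R(-\iota y')$ by \eqref{DR}. Thus $\mathfrak k$ contains $R(E)$, and hence $\su(n)$.

Otherwise $(\beta,b(y))=(0,0)$ for all such $x$ and $y$. As $\ker b\ne0$, this first gives $b=0$. Every unit $x\in E_\RR$ is then allowed, and $\beta=0$ says that the Hermitian product is real on $E_\RR$. An orthonormal basis of $E_\RR$, together with $e_0$, is then an orthonormal basis of $\CC^n$ in which $\mathfrak k=\so(n)$.
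\end{proof}

\section{Proof of Lemma~\ref{lrank}}\label{arank}

The hypothesis is a polynomial identity in arguments of the form $\sum_{\ell=1}^Mc_{i,\ell}A_\ell$, so it survives complexification. The ranks are unchanged. Choose coordinates $x_1,\dots,x_d$, and regard $g$ as a homogeneous polynomial of degree $p$ in these noncommuting letters. The \emph{content} of a word is the vector counting the occurrences of each letter.

\emph{(i) Reduction to a highest weight vector.} Consider the lines spanned by forms $g'$ that satisfy the hypothesis and have $r_i(g')\le r_i(g)$ for all $i$. They form a nonempty closed $\mathrm{GL}_d(\CC)$-invariant subset of a projective space. Borel's fixed point theorem \cite{Bor} states that a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point. Apply it to the triangular group.

One may thus assume that $g$ is a \emph{highest weight vector}. This means that all its words have the same content $(\lambda_1,\dots,\lambda_d)$, and that $E_{ac}g=0$ for $a<c$. Here $E_{ac}$ is the derivation sending $x_c$ to $x_a$ and the other letters to $0$. Every nonzero highest weight vector has $\lambda_1\ge\dots\ge\lambda_d$ \cite{FH}, so the letters occurring in it are $x_1,\dots,x_r$ for some $r$. The form $g$ is nonzero on the span of the first $r$ basis vectors. Hence $r\ge M+1$.

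\emph{(ii) Ranks and prefixes.} Let $\Gamma(g)$ be the set of contents of prefixes of the words occurring in $g$, including the empty and the full prefixes. Prefixes with different contents are followed by suffixes with different contents. Each of the matrices defining the $r_i(g)$ is therefore block diagonal, with one nonzero block for each prefix content of the relevant length. So $\sum_ir_i(g)\ge|\Gamma(g)|$.

\emph{(iii) Counting prefixes.} It remains to show that $|\Gamma(g)|\ge2^r$ for every nonzero highest weight vector $g$ in which $r$ letters occur. The proof is by induction on the degree, and degree $0$ is trivial.

Write $g=\sum_eg_ex_e$, and let $b$ be the largest index with $g_b\ne0$. For $a<c$,
\[
0=E_{ac}g=\sum_e(E_{ac}g_e)x_e+g_cx_a .
\]
If $a=b$, then $g_c=0$. So in all cases the terms ending in $x_b$ give $E_{ac}g_b=0$. Thus $g_b$ is a highest weight vector of lower degree, and $\Gamma(g_b)\subset\Gamma(g)$.

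In the same way, write $g=\sum_ex_eh_e$, and let $b'$ be the largest index with $h_{b'}\ne0$. Then $h_{b'}$ is a highest weight vector, and $\Gamma(g)$ contains the translate of $\Gamma(h_{b'})$ by the content of $x_{b'}$.

If $r$ letters occur in $g_b$ or in $h_{b'}$, the induction hypothesis finishes the proof. Otherwise exactly $r-1$ letters occur in each. These must be $x_1,\dots,x_{r-1}$, so $b=b'=r$. The two subsets of $\Gamma(g)$ just found then have $r$-th coordinate $0$ and $1$ respectively, and are disjoint. Each has at least $2^{r-1}$ elements. Hence $|\Gamma(g)|\ge2^r$. \qed

\end{document}
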